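\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\IC}{\mathcal{IC}}
\newcommand{\cc}{\textnormal{\textsc{cc}}}
\newcommand{\mpr}{\textnormal{\textsc{mp}}}
\newcommand{\qa}{\textnormal{\textsc{qa}}}
\newcommand{\wrep}{\textnormal{\textsc{wr}}}
\newcommand{\crep}{\textnormal{\textsc{cr}}}
\newcommand{\tm}[1]{\langle #1\rangle}
\newcommand{\lab}[1]{\mathsf{#1}}

\title{No Dichotomy for Consistency Checking and Querying in Probabilistic Databases under Functional Dependencies across Relations, Unless P\,=\,NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic database is consistent with a set of denial constraints if some distribution over the worlds satisfying them has the given tuple probabilities. Flesca, Furfaro and Parisi found tractable and NP-complete sets of constraints for this problem. We show that, unless P\,=\,NP, their classification cannot be completed to a dichotomy. This holds already for \emph{cross FDs}, that is, functional dependencies whose two tuples may come from different relations. If P\,$\neq$\,NP, there are infinitely many finite sets of cross FDs whose consistency problems are pairwise incomparable under polynomial-time Turing reductions, and hence neither polynomial nor NP-hard. Under the same assumption, the tractable sets are not recursively enumerable. Both results also hold for the cautious evaluation of one fixed projection-free query, and for computing optimal subset repairs, with or without weights. For ordinary functional dependencies, optimal subset repairs are known to have a decidable dichotomy.
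\end{abstract}

\section{Introduction}

In the framework of Flesca, Furfaro and Parisi~\cite{FFP}, a probabilistic database (PDB) gives the marginal probability of each tuple, and denial constraints say which tuples cannot occur together. Nothing else is assumed about correlations. \emph{Consistency checking} asks whether some distribution agrees with both the marginals and the constraints. \emph{Query evaluation} asks for the range of probabilities that an answer takes over all such distributions.

The complexity of these problems depends on the constraints. In~\cite{FFP}, consistency checking is shown to be polynomial for one binary equality generating dependency (EGD), and for several that involve disjoint relations. It is NP-complete for a suitable pair of functional dependencies (FDs). Finding further tractable cases is left as future work. The natural goal is a dichotomy: a test that reads the constraints and declares the problem either polynomial or NP-hard. For the closely related problem of optimal subset repairs, Livshits, Kimelfeld and Roy~\cite{LKR} later found such a test for all sets of FDs.

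We show that, if P\,$\neq$\,NP, neither the dichotomy nor the test survives a small change to the language: allowing the two tuples of an FD to lie in different relations.

\subsection*{Motivating Example}

Let \emph{Order} and \emph{Invoice} both have the attributes \emph{Customer} and \emph{City}. Require that an order and an invoice of the same customer name the same city. Suppose that one customer has orders $o_1,o_2$ and invoices $i_1,i_2$, where $o_1,i_1$ name Rome and $o_2,i_2$ name Oslo. The conflicts are $\{o_1,i_2\}$ and $\{o_2,i_1\}$.

\smallskip\noindent\textbf{\emph{Case 1 (Inconsistency).}} If $p(o_1)=\frac34$ and $p(i_2)=\frac12$, no distribution exists, since two exclusive events would have total probability above $1$.

\smallskip\noindent\textbf{\emph{Case 2 (One relation at a time).}} If both orders have probability $\frac34$ and both invoices have probability $\frac14$, the worlds $\{o_1,o_2\}$ and $\{i_1,i_2\}$ give a distribution. A world that uses only one of the relations is not constrained at all.

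\smallskip\noindent\textbf{\emph{Case 3 (Both relations).}} If $p(o_1)=p(i_1)=1$, then every other city is excluded from both relations. The customer now behaves like a memory address that stores the value Rome.

\smallskip
Conflicts of this kind form a bipartite graph, so by themselves they are easy to handle. Yet Case~3 shows that they can store information. Our construction uses both properties.

\subsection*{Main contribution}

We call a constraint like the one above a \emph{cross FD}. It is a binary EGD without constants that compares only attributes of the same name. For a fixed finite set of cross FDs we study five problems: consistency checking, the decision and search versions of query evaluation for one fixed projection-free query, and optimal subset repairs with and without weights. For each of them we prove the following, using relations with at most eight attributes besides the probability.

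\begin{enumerate}
\item[1)] \emph{No dichotomy} (Theorem~\ref{th:main}). If P\,$\neq$\,NP, there are infinitely many sets of cross FDs whose problems are pairwise incomparable under polynomial-time Turing reductions. None of these problems is polynomial, and none is NP-hard.
\item[2)] \emph{No test} (Theorem~\ref{th:undec}). If P\,$\neq$\,NP, the sets of cross FDs with a polynomial problem are not recursively enumerable. So every decidable sufficient condition for tractability misses some tractable set.
\item[3)] \emph{An explicit intermediate case} (Theorem~\ref{th:eth}). For one set, the problem can be solved in time $n^{O(\log^2 n)}$. Under the Exponential Time Hypothesis it cannot be solved in time $n^{o(\log n)}$.
\end{enumerate}

All three follow from Theorem~\ref{th:sandwich}, which lets an arbitrary Turing machine control the complexity of a set of cross FDs. The main work is the upper bound. A database need not encode a computation, and it may mix fragments of exponentially many incompatible ones. Such a database cannot simply be rejected as malformed, since a possible world may omit the offending tuples. We design conflict graphs that are bipartite apart from some special tuples. We then prove that a special tuple can obstruct a supermodular exchange argument only if the database contains an entire correct computation for it.

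\section{Fundamental notions}
\label{sec:notions}

\subsection{Constraints and conflict graphs}

All attributes range over the integers. Different relation schemas may share attribute names.

\begin{definition}[Cross FD]
Let $R,R'$ be relation schemas, possibly equal, that both contain the attributes in $X\cup\{A\}$. The set $X$ may be empty. The \emph{cross FD} $(R,R'):X\to A$ requires every tuple of $R$ and every tuple of $R'$ that agree on $X$ to agree on $A$.
\end{definition}

For $R=R'$ this is an ordinary FD. As an auxiliary device we also use \emph{exclusions}. For $R\neq R'$, the exclusion $(R,R'):X\to\bot$ forbids a tuple of $R$ and a tuple of $R'$ to agree on $X$.

Let $\IC$ be a finite set of such constraints and $D$ a finite set of tuples. The \emph{conflict graph} has vertex set $D$, and two tuples are adjacent if together they violate $\IC$. The subsets of $D$ that satisfy $\IC$ are exactly its independent sets.

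\subsection{PDBs and the problems considered}

We follow~\cite{FFP}. A PDB is a set $D$ of tuples with a rational probability $p(t)$ for each $t\in D$. A \emph{model} is a probability distribution over the independent sets of the conflict graph in which each $t$ occurs with probability $p(t)$. For a query answer, $p^{\min}$ and $p^{\max}$ are its least and greatest probability over all models. A conjunctive query is \emph{projection-free} if it has no quantified variable.

The schema, the constraints and the query are fixed, and numbers are written in binary. Our \emph{five problems} are the following.

\begin{itemize}
\item \cc: decide whether a PDB has a model, that is, whether it is \emph{consistent}.
\item \mpr: given a consistent PDB, a tuple, and numbers $k_1,k_2$, decide whether the tuple is an answer with $p^{\min}\ge k_1$ and $p^{\max}\le k_2$.
\item \qa: given a consistent PDB, compute all answers with their ranges $[p^{\min},p^{\max}]$.
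\item \wrep\ (weighted repair): given $D$ with nonnegative rational weights, find a subset of maximum weight that satisfies $\IC$.
\item \crep\ (cardinality repair): the same, with all weights equal to $1$.
\end{itemize}

The problem \cc\ is in NP~\cite[Theorem~1]{FFP}. We use the following standard results, all of which can be found in~\cite{GLS}.

\begin{fact}\label{f:tools}
\begin{enumerate}
\item[(i)] A maximum-weight independent set of a bipartite graph can be found in polynomial time.
\item[(ii)] Let $g$ be a rational function on the subsets of a finite set that is \emph{supermodular}: $g(T)+g(T')\le g(T\cup T')+g(T\cap T')$ for all $T,T'$. Given an evaluation oracle and a bound on the length of its values, a maximizer of $g$ can be found in polynomial time.
\item[(iii)] For rational polytopes given with a bound on the encoding length of their vertices, each of linear optimization and separation can be solved in polynomial time with an oracle for the other.
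\end{enumerate}
\end{fact}

Part (iii) reduces all our upper bounds to \wrep. The proof of the next lemma, like the other routine proofs, is in the appendix.

\begin{lemma}\label{l:ellipsoid}
The problems \cc\ and \crep, and the problems \mpr\ and \qa\ for a fixed projection-free query, can be solved in polynomial time with an oracle for \wrep\ on subsets of the input database.
\end{lemma}

\section{Encoding machines by cross FDs}
\label{sec:encoding}

A \emph{marked machine} $M$ is a deterministic Turing machine in which some states are marked. It has one two-way infinite tape and a total transition function, so it never stops. At time $1$ it is in state $q_0$ and all cells hold the blank $\square$. A time is \emph{marked} if the state at that time is marked. We write
\[
s(n)=\text{the number of marked times up to } n,\qquad
\tau(m)=\text{the $m$-th marked time},
\]
with $\tau(m)=\infty$ if there are fewer than $m$ marked times. The \emph{size} of a graph is its number of vertices plus its number of edges.

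\begin{theorem}\label{th:sandwich}
From a marked machine $M$ one can compute a schema, with at most eight attributes per relation, and a finite set $\IC_M$ of cross FDs over it. The schema contains a binary relation $V$. For the query $Q(x,y,u)=V(x,u)\wedge V(y,u)$, each of the five problems has the following properties.
\begin{enumerate}
\item[(a)] It can be solved in time $(n+2)^{c(s(n)+1)}$ on inputs of length $n$, where $c$ depends only on $M$.
\item[(b)] From a graph of size $m$ with $\tau(9m)<\infty$ one can build, in time polynomial in $\tau(9m)$, an instance from whose solution the 3-colourability of the graph can be read in polynomial time. For \cc, the instance is consistent if and only if the graph is 3-colourable.
\end{enumerate}
\end{theorem}

From now on, \mpr\ and \qa\ refer to this query $Q$. This section defines $\IC_M$, and Section~\ref{sec:bounds} proves the two bounds.

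\subsection{Steps, claims and runs}

We store the tape as two linked stacks, and we keep a third linked list of \emph{tickets}, one for each marked time. We use seven attributes: an \emph{owner} $O$, left cells $L_0,L_1$, right cells $R_0,R_1$, and tickets $Z_0,Z_1$. Consecutive elements of a list alternate between the indices $0$ and $1$, so that different attributes never need to be compared. We write $\bar\imath=1-i$.

A \emph{term} $\lambda\tm{X}$ consists of a label $\lambda$, which may be empty, and a tuple over a set $X$ of attributes. Two terms are equal if their labels, attribute sets and values coincide.

A \emph{step} is a pair consisting of one of the rules below and an arbitrary tuple over the seven attributes. The rule gives the step a \emph{source} term, a \emph{target} term, and some \emph{claims} of the form $\text{key}\mapsto\text{value}$, where key and value are terms. All these terms take their values from the tuple of the step. The \emph{owner} of the step is its $O$-value.

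\begin{itemize}
\item \emph{The initial rule} has source $\lab{start}\tm{O}$ and target $(q_0,\square)\tm{O,L_0,R_0,Z_0}$. It claims $\lab{First}\tm{}\mapsto\tm{Z_0}$ and, for $i=0,1$,
\[
\lab{Left}\tm{L_i}\mapsto\square\tm{L_{\bar\imath}},\qquad
\lab{Right}\tm{R_i}\mapsto\square\tm{R_{\bar\imath}}.
\]
\item \emph{Move rules.} Suppose that $M$, reading $a$ in state $q$, writes $b$, enters $q'$ and moves right. For every tape symbol $a'$ and all $i,k\in\{0,1\}$ there is a rule with source $(q,a)\tm{O,L_i,R_i,Z_k}$ and target $(q',a')\tm{O,L_{\bar\imath},R_{\bar\imath},Z_{k'}}$. It claims
\[
\lab{Left}\tm{L_{\bar\imath}}\mapsto b\tm{L_i}\quad\text{(push)},\qquad
\lab{Right}\tm{R_i}\mapsto a'\tm{R_{\bar\imath}}\quad\text{(pop)}.
\]
If $q$ is unmarked, then $k'=k$. If $q$ is marked, then $k'=1-k$ and the rule also claims $\lab{Next}\tm{Z_k}\mapsto\tm{Z_{k'}}$. For a move to the left, exchange $\lab{Left},L$ with $\lab{Right},R$ in the claims.
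\item \emph{Exit rules.} For every marked state $q$, every symbol $a$ and all $i,k\in\{0,1\}$ there is a rule with source $(q,a)\tm{O,L_i,R_i,Z_k}$ and target $\lab{stop}\tm{O}$. It claims $\lab{Owner}\tm{Z_k}\mapsto\tm{O}$.
\end{itemize}

There are finitely many rules, and a step makes at most one claim on any key.

\begin{definition}[Clash, run]
Two distinct steps \emph{clash} if they have the same target, or if they claim different values for the same key. A \emph{run} is a sequence $e_1,\dots,e_t$ of distinct steps, no two of which clash, such that $e_1$ is initial and the target of each step is the source of the next. It is \emph{accepting} if $e_t$ is an exit step.
\end{definition}

All steps of a run have the same owner. The claims of a run define a partial function $\mu$ from keys to values. The tickets of the run are $z_1=\mu(\lab{First}\tm{})$ and $z_{j+1}=\mu(\lab{Next}\,z_j)$, as far as these are defined.

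\begin{lemma}[Runs are faithful]\label{l:faithful}
Every accepting run with $t$ steps has an index $j\le s(t)$ such that $z_1,\dots,z_j$ are defined and $\mu(\lab{Owner}\,z_j)$ is the owner of the run.
\end{lemma}

\begin{lemma}[Compatible runs exist]\label{l:honest}
If $\tau(m)<\infty$, one can compute in time polynomial in $\tau(m)$ accepting runs $\rho_1,\dots,\rho_m$, where $\rho_j$ has owner $j$ and $\tau(j)+1$ steps. Among all their steps, no two clash and no two have the same source. The target of one is the source of another only if they are consecutive in one run.
\end{lemma}

Keys do not mention the owner. So all owners compete for one list of tickets, and the $j$-th ticket can only be reached by simulating $M$ up to time $\tau(j)$.

\subsection{The conflict graph}

For each rule we introduce six relations over the seven attributes. A step $e$ thus has six possible tuples, written
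\[
A_1(e),\ A_2(e),\qquad B_1(e),\ B_2(e),\ B_3(e),\ B_4(e).
\]
We add relations $S,A_0,B_0,A_3$ over $\{O\}$, relations $E,F$ over $\{O,Y\}$, and a relation $V$ over $\{Y\}$, where $Y$ is a new attribute. Every relation except $S$ has a sign:
\[
\text{positive: } A_1,\ A_3,\ B_0,\ B_2,\ B_4,\ V;\qquad
\text{negative: } A_0,\ A_2,\ B_1,\ B_3,\ E,\ F.
\]
The \emph{positive port} of a step $e$ is $\{A_1(e),B_2(e),B_4(e)\}$. Its \emph{negative port} is $\{A_2(e),B_3(e)\}$.

The conflicts are the following, for all steps $e,f$ and all values $d,x$.
\begin{enumerate}
\item[(C1)] $S(d)$--$A_0(d)$ and $S(d)$--$B_0(d)$.
\item[(C2)] $A_1(e)$--$A_2(e)$, and $B_i(e)$--$B_{i+1}(e)$ for $i=1,2,3$.
\item[(C3)] If $e$ is initial with owner $d$: $A_0(d)$--$A_1(e)$ and $B_0(d)$--$B_1(e)$.\\
If the target of $f$ is the source of $e$: $A_2(f)$--$A_1(e)$ and $B_4(f)$--$B_1(e)$.
\item[(C4)] If $e\neq f$ have the same source: $A_1(e)$--$B_1(f)$.
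\item[(C5)] $A_3(d)$--$E(d,x)$. If $e$ is an exit step with owner $d$: $A_2(e)$--$A_3(d)$ and $B_4(e)$--$F(d,x)$.
\item[(C6)] If $e$ and $f$ clash: every tuple of the positive port of $e$ with every tuple of the negative port of $f$.
\item[(C7)] $V(x)$--$E(d,x)$ and $V(x)$--$F(d,x)$.
\end{enumerate}

Conflicts (C1)--(C5) are called \emph{inner}. They join tuples with the same $O$-value. Every conflict except (C1) joins a positive and a negative tuple, so every odd cycle passes through a tuple $S(d)$. A run with owner $d$ gives two paths leaving $S(d)$, one made of $A$-tuples and one of $B$-tuples. Each port of each step of the run meets both paths.

These conflicts are exactly the violations of a finite set $\IC'_M$ of cross FDs and exclusions. To see this, fix the rules of $e$ and $f$.
\begin{itemize}
\item Equality of a term of $e$ and a term of $f$ is either impossible or means agreement on a fixed set $X$ of attributes. The same holds for $e=f$.
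\item Inequality of two terms, or of $e$ and $f$, is either automatic or means disagreement on at least one attribute from a fixed set.
\end{itemize}
Hence (C4) and (C6) are given by finitely many constraints $X\to\bot$ and $X\to A$. All other conflicts only require agreement on a set of attributes, and are given by exclusions.

\subsection{Removing the exclusions}

Divide the relations into three \emph{classes}: the positive ones, the negative ones, and $S$. Every conflict above joins two different classes. We obtain $\IC_M$ from $\IC'_M$ in three steps.
\begin{itemize}
\item Add a new attribute $U$ to every relation.
\item Add $(R,R'):\emptyset\to U$ for all relations $R,R'$ of the same class, including $R=R'$.
\item Replace every exclusion $(R,R'):X\to\bot$ by $(R,R'):X\to U$.
\end{itemize}
Now all constraints are cross FDs, and every relation has at most eight attributes. Call a set of tuples \emph{uniform} if any two of its tuples of the same class have the same $U$-value. Every set that satisfies $\IC_M$ is uniform.

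\begin{lemma}\label{l:uniform}
Let $D$ be uniform, with $U$-values $u^+,u^-,u^S$ for the three classes. If these values are distinct, the conflict graph of $D$ under $\IC_M$ is the conflict graph under $\IC'_M$ of $D$ with $U$ dropped. Otherwise it is bipartite.
\end{lemma}
\begin{proof}
The two graphs differ only in that exclusions between classes with equal $U$-values are not enforced. This proves the first statement. If $u^S$ equals $u^+$ or $u^-$, each $S(d)$ has at most one neighbour. If $u^+=u^-$, the tuples $A_0(d)$ and $B_0(d)$ have no neighbour other than $S(d)$. In both cases no cycle contains an $S$-tuple, so signs alternate along every cycle.
\end{proof}

\section{Consistency checking and querying under $\IC_M$}
\label{sec:bounds}

\subsection{Tractability in the absence of accepting runs}

In this subsection and the next we solve \wrep\ under $\IC'_M$. Let $D$ be an arbitrary set of tuples with nonnegative weights $w$. A step \emph{occurs} in $D$ if at least one of its six tuples is in $D$. It is \emph{complete} if all six are.

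\begin{definition}[Live owner]
A value $d$ is \emph{live} in $D$ if $S(d),A_0(d),B_0(d)\in D$ and some accepting run with owner $d$ consists of complete steps.
\end{definition}

\begin{lemma}\label{l:nolive}
On databases without live owners, \wrep\ can be solved in polynomial time.
\end{lemma}

Such databases may still contain many disjoint induced odd cycles, so the lemma is not a statement about bipartite graphs. We prove it by turning the conflicts (C6) and (C7) into the arguments of a supermodular function.

The \emph{switches} are the steps that occur in $D$ and the tuples $V(x)\in D$. A set $T$ of switches \emph{allows}
\begin{itemize}
\item the tuples of the positive port of $e$ if and only if $e\in T$;
\item the tuples of the negative port of $e$ if and only if no step in $T$ clashes with $e$;
\item $V(x)$ if and only if $V(x)\in T$;
\item $E(d,x)$ and $F(d,x)$ if and only if $V(x)\notin T$;
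\item all tuples of $S$, $A_0$, $B_0$, $A_3$ and $B_1$.
\end{itemize}
Since clashing is symmetric, the definition gives at once:
\begin{equation}\label{eq:star}
\text{if $T$ allows both ports of $e$, it allows neither port of a step that clashes with $e$.}
\end{equation}

A \emph{$T$-set} is a subset of $D$ that contains no inner conflict and whose tuples are all allowed by $T$. Let $g(T)$ be the maximum weight of a $T$-set.

Let $I$ be a $T$-set and $J$ a $T'$-set. Let $K$ be the graph of inner conflicts on the symmetric difference $I\triangle J$. Each edge of $K$ joins $I\setminus J$ to $J\setminus I$. A vertex of $K$ is \emph{pinned} if it is not allowed by both $T$ and $T'$. The next lemma is the core of the paper.

\begin{lemma}[Tracking]\label{l:track}
If an induced path of $K$ has two pinned ends and contains $S(d)$, then $d$ is live.
\end{lemma}
\begin{proof}
Suppose that $d$ is not live. The tuple $S(d)$ is not pinned, so it splits the path into two nonempty arms. They begin with its only neighbours, $A_0(d)$ and $B_0(d)$. We show by induction that for every $t\ge0$ there are steps $e_1,\dots,e_t$ such that:
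\begin{enumerate}
\item[(i)] they form a run with owner $d$ (if $t\ge1$);
\item[(ii)] one arm begins $A_0(d),A_1(e_1),A_2(e_1),\dots,A_1(e_t),A_2(e_t)$, and the other begins\\ $B_0(d),B_1(e_1),\dots,B_4(e_1),\dots,B_1(e_t),\dots,B_4(e_t)$;
\item[(iii)] each of $T$ and $T'$ allows both ports of each $e_i$.
\end{enumerate}
This is a contradiction, because the path is finite.

The case $t=0$ is clear. Assume the statement for $t$, and let $\alpha$ and $\beta$ be the last tuples of the two lists in (ii). Let $\sigma$ be the target of $e_t$, or the start term of $d$ if $t=0$. Neither $\alpha$ nor $\beta$ is pinned, so both arms continue.

\emph{The arms choose the same step.} The steps $e_1,\dots,e_t$ are complete and $d$ is not live, so $e_t$ (if it exists) is not an exit step. Hence $\alpha$ is followed by some $A_1(e)$ and $\beta$ by some $B_1(e')$, where $e$ and $e'$ have source $\sigma$. The path is induced, so there is no inner conflict between the two arms. By (C4), $e=e'$.

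\emph{The arms cannot leave this step.} We claim that only $B_2(e)$ can follow $B_1(e)$. Apart from $\beta$ and $B_2(e)$, the inner neighbours of $B_1(e)$ are of two kinds.
\begin{itemize}
\item A tuple $A_1(f)$, where $f\ne e$ has source $\sigma$. By (C3) it is in inner conflict with $\alpha$, which lies on the other arm.
\item A tuple $B_4(f)$, where $t\ge1$ and $f\neq e_t$ has target $\sigma$. Then $f$ clashes with $e_t$. By (iii) and~\eqref{eq:star}, neither $T$ nor $T'$ allows $B_4(f)$, so it is not a vertex of $K$.
\end{itemize}
In the same way, only $A_2(e)$ can follow $A_1(e)$. Indeed, a tuple $B_1(f)$ with source $\sigma$ is in inner conflict with $\beta$, and a tuple $A_2(f)\ne\alpha$ with target $\sigma$ is allowed by neither $T$ nor $T'$.

\emph{The arms cannot end in this step.} The tuple $B_1(e)$ is never pinned, so $B_2(e)$ follows it. The distances of $A_1(e)$ and $B_2(e)$ from $S(d)$ along the path are $2t+2$ and $4t+3$. So one of them is in $I$ and the other is in $J$. Both belong to the positive port of $e$, which is therefore allowed by both $T$ and $T'$. In particular neither is pinned, and they are followed by $A_2(e)$ and $B_3(e)$.

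These two tuples are at distances $2t+3$ and $4t+4$. By the same argument, both $T$ and $T'$ allow the negative port of $e$. So $B_3(e)$ is not pinned, and it is followed by $B_4(e)$.

This proves (ii) and (iii) with $e_{t+1}=e$. The step $e$ differs from $e_1,\dots,e_t$ because a path does not repeat vertices. By (iii) and~\eqref{eq:star} it clashes with none of them. This proves (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:nolive}]
\emph{The optimum is the maximum of $g$.} A $T$-set contains no conflict (C6) or (C7), so it is independent. Conversely, let $I$ be independent. Let $T$ consist of the $V$-tuples of $I$ and the steps whose positive port meets $I$. Then $I$ is a $T$-set.

\emph{The function $g$ can be evaluated in polynomial time.} The $V$-tuples have no inner conflicts, and the rest of the graph of inner conflicts splits by $O$-value. The part with value $d$ is bipartite once $S(d)$ is removed. For each $d$ separately, we try both choices for $S(d)$ and apply Fact~\ref{f:tools}(i) to the allowed tuples. This also yields an optimal $T$-set.

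\emph{The function $g$ is supermodular.} Take an optimal $T$-set $I$ and an optimal $T'$-set $J$, and form $K$. Call a signed vertex of $K$ \emph{upward} if it is positive and in $I$, or negative and in $J$. Call the other signed vertices \emph{downward}. Along an edge between signed vertices, both the sign and the membership in $I$ change, so the direction does not.

All pinned vertices are signed. A shortest path in $K$ between two of them is induced, so by Lemma~\ref{l:track} it avoids the $S$-tuples. Hence all pinned vertices of one component of $K$ have the same direction.

We define sets $I^\vee$ and $I^\wedge$. Both contain $I\cap J$. For each component $C$ of $K$ with no downward pinned vertex, put $C\cap I$ into $I^\vee$ and $C\cap J$ into $I^\wedge$. For every other component, do the opposite. Neither set contains an inner conflict, and
\[
w(I^\vee)+w(I^\wedge)=w(I)+w(J).
\]
Every positive pinned vertex lies in $I^\vee$, and every negative one lies in $I^\wedge$.

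A positive tuple allowed by $T$ or $T'$ is allowed by $T\cup T'$. A negative tuple allowed by $T$ or $T'$ is allowed by $T\cap T'$. The tuples of $I\cup J$ that are not pinned are allowed by both $T$ and $T'$, and hence by both $T\cup T'$ and $T\cap T'$. So $I^\vee$ is a $(T\cup T')$-set and $I^\wedge$ is a $(T\cap T')$-set. This gives $g(T)+g(T')\le g(T\cup T')+g(T\cap T')$.

The lemma now follows from Fact~\ref{f:tools}(ii).
\end{proof}

\subsection{The upper bound}

A database may have many live owners, because it may contain many competing lists of tickets. We branch on the list.

\begin{lemma}\label{l:branch}
Let $|D|=N$ and $s=s(N)$. One can list at most $(N+2)^{2s+1}2^s$ subsets of $D$, in polynomial time per subset, such that none has a live owner and every independent set of $D$ is contained in one of them.
\end{lemma}
\begin{proof}
To \emph{settle} a key $\kappa$ is to branch into the following options. They concern only the steps that occur in $D$ and make a claim on $\kappa$.
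\begin{itemize}
\item Delete the positive ports of all these steps.
\item Delete the negative ports of all these steps.
\item \emph{Choose} a value $v$ claimed by one of them, and delete both ports of those that claim another value.
\end{itemize}
There are at most $N+2$ options. Afterwards, a complete step can make a claim on $\kappa$ only if a value was chosen, and then it claims that value.

Every independent set $I$ survives some option. If it survives neither of the first two, it meets the positive port of a step $e$ and the negative port of a step $e'$, both with a claim on $\kappa$. By (C6) they claim the same value $v$. Any step with another value for $\kappa$ clashes with both $e$ and $e'$, so $I$ avoids both of its ports. Thus $I$ survives the choice of $v$.

First settle $\lab{First}\tm{}$, and call the chosen value $z_1$, if there is one. For $j=1,\dots,s$, as long as $z_j$ is defined, settle $\lab{Owner}\,z_j$ and $\lab{Next}\,z_j$. Call the chosen values $d_j$ and $z_{j+1}$, if there are any. This settles at most $2s+1$ keys. Finally, for each $d_j$ that is defined, branch into deleting $S(d_j)$ or deleting $A_0(d_j)$. By (C1), every independent set survives one of these two options.

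Consider an accepting run of complete steps in a resulting subset. It has at most $N$ steps, so Lemma~\ref{l:faithful} applies with some $j\le s$. By induction, its first $j$ tickets are the chosen values $z_1,\dots,z_j$. So its owner is $d_j$. Since $S(d_j)$ or $A_0(d_j)$ was deleted, this owner is not live.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sandwich}(a)]
Consider \wrep\ under $\IC_M$ on $N$ tuples. We compute $s(N)$ by simulating $M$. Every feasible solution is uniform, so we try all triples $(u^+,u^-,u^S)$ of $U$-values in the database and keep only the matching tuples. By Lemma~\ref{l:uniform}, each triple leaves a bipartite instance or an instance under $\IC'_M$. The latter is solved by Lemmas~\ref{l:branch} and~\ref{l:nolive}. The total time is $(N+2)^{2s(N)+4}2^{s(N)}$ times a polynomial in the input length. Lemma~\ref{l:ellipsoid} gives a bound of the same form for the other four problems. Since $N\le n$ and $s$ is nondecreasing, the claim follows.
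\end{proof}

\subsection{The lower bound}

The notions of Section~\ref{sec:notions} make sense for any graph, read as a conflict graph. On arbitrary graphs the five problems are hard for standard reasons, and they stay hard when edges are subdivided an even number of times.

\begin{lemma}\label{l:graphs}
From a graph $\Gamma$ of size $m$ with $\nu\ge2$ vertices one can compute in polynomial time graphs $G$ and $G'$, each with at most $9m$ edges, such that:
\begin{enumerate}
\item[(i)] $\Gamma$ is 3-colourable if and only if $G$ has an independent set of size $\nu$, and if and only if $G$ with all probabilities $\frac13$ has a model;
\item[(ii)] $G'$ comes with probabilities that have a model, and with two vertices $a,b$, such that $p^{\min}(a\wedge b)\ge\frac1{2\nu-2}$ if and only if $\Gamma$ is not 3-colourable.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:subdiv}
Replace an edge $xy$ of a graph by a path $x,v_1,\dots,v_{2k},y$ with new inner vertices. Then the independence number grows by $k$. If $v_i$ gets probability $1-p(x)$ for odd $i$ and $p(x)$ for even $i$, then restriction to the old vertices maps the models of the new graph onto those of the old one.
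\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:sandwich}(b)]
We may assume that the given graph has at least two vertices. Take the graph of Lemma~\ref{l:graphs} that suits the problem, and let its edges be $x_1y_1,\dots,x_ry_r$, with $r\le9m$. Take the runs $\rho_1,\dots,\rho_r$ of Lemma~\ref{l:honest}. The database contains $V(x)$ for every vertex $x$. For each $j\le r$ it contains the six tuples of every step of $\rho_j$, together with
\[
S(j),\quad A_0(j),\quad B_0(j),\quad A_3(j),\quad F(j,x_j),\quad E(j,y_j).
\]
Give positive tuples, negative tuples and $S$-tuples the $U$-values $1$, $2$ and $3$. By Lemma~\ref{l:uniform}, the conflicts are (C1)--(C7).

By Lemma~\ref{l:honest}, there is no conflict (C4) or (C6), and (C3) joins tuples of two steps only when the steps are consecutive. So the conflict graph consists exactly of the internally disjoint paths
\[
V(x_j),\ F(j,x_j),\ \underbrace{B_4,\dots,B_1}_{\rho_j\text{ backwards}},\ B_0(j),\ S(j),\ A_0(j),\ \underbrace{A_1,\dots,A_2}_{\rho_j\text{ forwards}},\ A_3(j),\ E(j,y_j),\ V(y_j).
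\]
The $j$-th path has $6(\tau(j)+1)+6$ inner vertices, which is an even number. Lemmas~\ref{l:graphs} and~\ref{l:subdiv} now give the instances. For \mpr\ and \qa, the event $a\wedge b$ corresponds to the answer $(a,b,1)$ of $Q$.
\end{proof}

\section{Limits of classification}
\label{sec:limits}

We now choose the machine. The first choice marks long stretches of time and leaves long stretches unmarked, as in Ladner's theorem~\cite{Ladner}.

\begin{theorem}[No dichotomy]\label{th:main}
Assume $\mathrm P\neq\mathrm{NP}$. There are finite sets $\IC_0,\IC_1,\dots$ of cross FDs, over relations with at most eight attributes, with the following property. For $k\neq k'$, none of the five problems for $\IC_k$ has a polynomial-time Turing reduction to any of the five problems for $\IC_{k'}$. In particular, none of these problems can be solved in polynomial time, and none is NP-hard, even under Turing reductions.
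\end{theorem}
\begin{proof}
Enumerate all algorithms effectively as $\mathcal A_1,\mathcal A_2,\dots$. Say that an algorithm \emph{$j$-fails} on a graph of size $m$ if it does not correctly decide its 3-colourability within $(m+2)^j$ steps. Let $h(j)$ be the least number such that each of $\mathcal A_1,\dots,\mathcal A_j$ $j$-fails on some graph of size at most $h(j)$. Since $\mathrm P\ne\mathrm{NP}$, the function $h$ is total. It is computable and nondecreasing, and so is
\[
H(t)=\bigl(t+9h(t^2)\bigr)^t .
\]

\emph{The machines.} Consider a machine that works in phases $i=1,2,\dots$. Phase $i$ starts from a number $n_i$ in binary, with $n_1=2$. It runs a fixed program that writes $H(n_i)$ in unary, and counts the number $c_i\ge H(n_i)\ge n_i$ of moves of this program. It then leaves $n_{i+1}=2^{c_i}$ on the tape in binary.

The length of phase $i$ lies between $c_i$ and a fixed polynomial in $c_i$, and the $c_i$ are strictly increasing. Let $t_i$ be the total length of the phases before phase $i$. For large $i$ we have $t_{i+1}\le 2^{c_i}=n_{i+1}$. Hence, for all large $i$,
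\begin{equation}\label{eq:phase}
\text{phase $i$ lasts at least } H(n_i)\ge H(t_i) \text{ moves.}
\end{equation}

Let $M_k$ be this machine with a counter for $i$ modulo $2^{k+1}$ in its finite control. Mark the states in which the counter equals $2^k$. All the machines $M_k$ have the same phases. Each marks infinitely many of them, and no phase is marked by two machines. Put $\IC_k=\IC_{M_k}$, and write $s_k,\tau_k$ for the functions of $M_k$.

\emph{Incomparability.} Suppose that a problem $\Pi$ for $\IC_k$ reduces to a problem $\Pi'$ for $\IC_{k'}$, with $k\ne k'$. Let $\mathcal A$ be the following algorithm. Given a graph, it builds the instance of $\Pi$ from Theorem~\ref{th:sandwich}(b), runs the reduction, and answers the oracle queries by Theorem~\ref{th:sandwich}(a). It decides 3-colourability correctly on all graphs.

Take a large $i$ such that $M_k$ marks phase $i$, and put $t=t_i$. Consider any graph of size $m\le h(t^2)$. Then $9m\le H(t)$, so~\eqref{eq:phase} gives $\tau_k(9m)\le t+9m$. The time spent outside the oracle calls, and the length of each query, are therefore at most $(t+9m)^{c'}$ for a constant $c'$. For $t\ge c'$ this is at most $H(t)$.

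The machine $M_{k'}$ does not mark phase $i$, so $s_{k'}(H(t))\le t$ by~\eqref{eq:phase}. Thus $\mathcal A$ stops within $(t+9m)^{c''t}$ steps, for a constant $c''$. Since $t+9m\le(m+2)^{4+\log_2t}$, this is at most $(m+2)^{t^2}$ once $t$ is large, uniformly in $m$.

So $\mathcal A$ does not $t^2$-fail on any graph of size at most $h(t^2)$. When $t^2$ exceeds the index of $\mathcal A$, this contradicts the definition of $h$.

Finally, a polynomial problem reduces to every problem. And if a problem for $\IC_k$ were NP-hard, then \cc\ for $\IC_{k+1}$, which is in NP, would reduce to it. Both are excluded.
\end{proof}

One might still hope to recognize the polynomial cases and leave the others unclassified. If P\,$\neq$\,NP, this is impossible too.

\begin{theorem}[No test]\label{th:undec}
From a Turing machine $M_0$ one can compute a finite set of cross FDs with the following properties.
\begin{itemize}
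\item If $M_0$ does not halt on the empty input, all five problems are polynomial.
\item If it halts, \cc\ is NP-complete, and all five problems are NP-hard under Turing reductions.
\end{itemize}
Hence, if $\mathrm P\neq\mathrm{NP}$, then for each of the five problems the sets of cross FDs that make it polynomial are not recursively enumerable.
\end{theorem}
\begin{proof}
Let $M$ simulate $M_0$ in unmarked states. If $M_0$ halts, $M$ enters a marked state and stays in it forever. If $M_0$ does not halt, then $s(n)=0$ for all $n$, and Theorem~\ref{th:sandwich}(a) gives polynomial algorithms. If it halts, then $\tau(m)=m+O(1)$, and Theorem~\ref{th:sandwich}(b) is a polynomial reduction from 3-colourability. The last statement follows because non-halting is not recursively enumerable.
\end{proof}

Under a stronger assumption no diagonalization is needed. The Exponential Time Hypothesis implies that 3-colourability of graphs of size $m$ cannot be decided in time $2^{o(m)}$~\cite{IPZ}.

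\begin{theorem}[An explicit intermediate case]\label{th:eth}
There is a finite set of cross FDs for which all five problems can be solved in time $n^{O(\log^2n)}$. Under the Exponential Time Hypothesis, none of them can be solved in time $n^{o(\log n)}$ for this set.
\end{theorem}
\begin{proof}
Let $M$ increment a binary counter forever. When the counter first has $k$ bits, $M$ makes one extra pass over these bits in marked states. This happens at time $2^{\Theta(k)}$. So $s(n)=O(\log^2n)$ and $\tau(m)=2^{O(\sqrt m)}$. Theorem~\ref{th:sandwich}(a) gives the upper bound. By Theorem~\ref{th:sandwich}(b), an algorithm running in time $n^{o(\log n)}$ would decide 3-colourability in time $2^{o(m)}$.
\end{proof}

\section{Related work}

We discuss the database literature first, and then the sources of our techniques.

\smallskip\noindent\emph{DB setting.}
The framework, the problems \cc, \mpr\ and \qa, and the use of binary EGDs as a generalization of FDs in this setting come from~\cite{FFP}. That paper treats a single dependency between two relations, and sets of dependencies over disjoint relations. Our results concern the case in which the dependencies share relations.

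The closest classification is that of Livshits, Kimelfeld and Roy~\cite{LKR}. For every set of ordinary FDs, either \wrep\ is polynomial or already \crep\ is NP-hard, and the two cases can be told apart in polynomial time. So, if P\,$\neq$\,NP, Theorems~\ref{th:main} and~\ref{th:undec} fail when every cross FD $(R,R'):X\to A$ is required to have $R=R'$. Hardness for a single EGD is studied in~\cite{LKTIKR}, and update repairs for unary FDs are classified in~\cite{KL}.

Optimal subset repairs are also studied as the \emph{resilience} of the query that detects a violation. Under bag semantics, dichotomies are known for self-join-free conjunctive queries~\cite{MG}, for unions of incidence-acyclic queries~\cite{BSL}, and for unions of queries over one binary relation~\cite{BS}. A dichotomy for all unions of conjunctive queries is conjectured in~\cite{BSL}. These queries have no disequalities, so our results do not contradict that conjecture. They show that, unless P\,=\,NP, it does not extend to unions of two-atom queries with one disequality each.

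\smallskip\noindent\emph{Complexity and optimization setting.}
The alternation of easy and hard stretches in Theorem~\ref{th:main} is Ladner's method~\cite{Ladner}; see also~\cite{Schoening}. Feder and Vardi~\cite{FV} used simulations of machines to rule out dichotomies for fragments of existential second-order logic, including monotone monadic SNP with disequalities. There, the input relations are taken as given and malformed inputs can be rejected. Here every tuple may be deleted and each constraint sees only two tuples, which is why Lemmas~\ref{l:nolive}--\ref{l:branch} are needed.

The passage from probabilistic satisfiability to weighted optimization by the ellipsoid method is due to Georgakopoulos, Kavvadias and Papadimitriou~\cite{GKP}. Colouring is a standard source of hardness for probability bounds~\cite{GKP,FFP,KMM}. The effect of even subdivisions on the independence number was observed by Poljak~\cite{Poljak}. Exchanging two independent sets along components of their symmetric difference is the classical Kempe-chain argument. The idea that two strands of an induced path can check each other through potential chords appears in Bienstock's hardness proofs for induced paths of given parity~\cite{Bienstock}. In Lemma~\ref{l:track}, two such strands are forced to carry out a computation, and this is used to obtain an algorithm.

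\section{Conclusions and Future work}

Unless P\,=\,NP, consistency checking, cautious query evaluation and optimal subset repairs have no dichotomy under cross FDs, and their polynomial cases cannot be enumerated. The same then holds for every larger class, including binary EGDs and denial constraints.

Our construction relies on dependencies that hold between two relations without holding inside either of them. Conditional FDs do not directly provide such dependencies, and we do not know whether they admit a dichotomy. We also do not know whether a dichotomy holds for cross FDs over relations with two attributes. Finally, the number of constraints in $\IC_M$ grows with $M$, and it would be interesting to find the smallest number that gives an intermediate problem.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{l:ellipsoid}}

The problem \crep\ is a special case of \wrep. Let $P$ be the convex hull of the incidence vectors $\chi_I$ of the independent sets. A PDB has a model exactly when $p\in P$. Linear optimization over $P$ is \wrep, after discarding the tuples of negative weight. So Fact~\ref{f:tools}(iii) decides \cc.

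A fixed projection-free query has polynomially many answers over $D$. Each holds in a world $I$ exactly when $W\subseteq I$, for a set $W\subseteq D$ of bounded size determined by the answer. Let $P_W$ be the convex hull of the vectors $(\chi_I,\xi_I)$, where $I$ is independent, $\xi_I=1$ if $W\subseteq I$, and $\xi_I=0$ otherwise.

To optimize over $P_W$, try each independent $W'\subseteq W$ as $I\cap W$. Delete $W$, the neighbours of $W'$ and the tuples of negative weight, and solve \wrep\ on the rest. Fact~\ref{f:tools}(iii) then gives separation for $P_W$, and hence for the polytope $\{(\chi,\xi)\in P_W:\chi=p\}$. The vertices of this polytope have polynomial encoding length. A second application of Fact~\ref{f:tools}(iii) gives the least and the greatest value of $\xi$ on it. These are $p^{\min}$ and $p^{\max}$. \qed

\subsection{Proofs of Lemmas~\ref{l:faithful} and~\ref{l:honest}}

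\begin{proof}[Proof of Lemma~\ref{l:faithful}]
A \emph{left cell} is an attribute $L_i$ together with a value. Read $\mu(\lab{Left}\,\ell)=b\,\ell'$ as saying that the cell $\ell$ holds $b$ and points to $\ell'$. Following the pointers from a cell spells a finite or infinite word. Right cells are treated in the same way.

We claim that, if $e_r$ is not an exit step, its target describes $M$ at time $r$. That is, its label gives the state and the scanned symbol, and its two cells spell the two infinite halves of the tape, read away from the head.

For $r=1$, the initial claims make both cells spell $\square\square\cdots$. Suppose that the claim holds for $r$ and that $e_{r+1}$ is a move. Its source has the true state and symbol, so its rule uses the true transition, say to the right. By the push claim, the new left cell spells the written symbol followed by the old left word. The pop claim is the value of $\mu$ on the old right cell. So $a'$ is the first symbol of the old right word, and the new right cell spells the rest. This proves the claim for $r+1$.

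In an accepting run, the source of $e_t$ thus describes time $t-1$, and this time is marked. Let it be the $j$-th marked time, so that $j\le s(t)$. The ticket starts as $z_1$. It is replaced by its $\lab{Next}$-value at each move out of a marked state, and is otherwise unchanged. The run makes $j-1$ such moves. So the exit step has ticket $z_j$, and it claims that $\lab{Owner}\,z_j$ is the owner of the run.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:honest}]
The run $\rho_j$ has $O=j$. It follows the computation of $M$ up to time $\tau(j)$ and then exits. The other values are chosen as follows.
\begin{itemize}
\item In the initial step, $L_0=L_1=R_0=R_1=Z_0=1$.
\item The step that reaches time $r\ge2$ gives the value $r$ to the cell it pushes.
\item A pop repeats the claim made when the popped cell was created.
\item The $i$-th ticket has value $i$.
\item Attributes that a rule does not mention have value $0$.
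\end{itemize}

Each cell is created once. The claims on cells, on $\lab{First}$ and on the keys $\lab{Next}\,z$ do not depend on $j$. The only claim on the owner of the $j$-th ticket is made by $\rho_j$. So no key receives two values.

Sources and targets contain $O$, so they differ between runs. Within one run, the larger of the two cell values in the term for time $r$ is $r$, so the terms for different times are distinct. They also differ from the start and stop terms. This gives the statements on sources and targets, and shows that no two steps clash.
\end{proof}

\subsection{Proofs of Lemmas~\ref{l:graphs} and~\ref{l:subdiv}}

\begin{proof}[Proof of Lemma~\ref{l:graphs}]
The vertices of $G$ are the pairs $(x,i)$, where $x$ is a vertex of $\Gamma$ and $i\in\{1,2,3\}$. Join $(x,i)$ to $(x,i')$ for $i\ne i'$, and to $(y,i)$ for each edge $xy$. Independent sets of $G$ have size at most $\nu$, and those of size $\nu$ are the 3-colourings of $\Gamma$.

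The three cyclic shifts of a 3-colouring partition $G$ into independent sets. The uniform distribution on them is a model for the probabilities $\frac13$. Conversely, in any such model the expected size of a world is $\nu$, so some world has size $\nu$. This proves (i).

To obtain $G'$, add two nonadjacent vertices $a,b$ and join both to all of $G$. Then $G'$ has at most $9m$ edges. Put $p(a)=p(b)=\frac12$, and give probability $\frac1{6\nu}$ to the other $3\nu$ vertices. One model gives probability $\frac12$ to $\{a,b\}$ and $\frac1{6\nu}$ to each singleton of $G$.

In any model, let $\theta$ be the probability that the world meets $G$. The vertices $a$ and $b$ occur only outside this event, so
\[
\Pr[a\wedge b]\ge\tfrac12+\tfrac12-(1-\theta)=\theta .
\]
If $\Gamma$ is not 3-colourable, a world has at most $\nu-1$ vertices of $G$, while their expected number is $\frac12$. So $\theta\ge\frac1{2\nu-2}$.

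If $\Gamma$ is 3-colourable, give probability $\frac1{6\nu}$ to each of the three shifts of a colouring. Give probability $\frac1{2\nu}$ to $\{a,b\}$, and $\frac12-\frac1{2\nu}$ to each of $\{a\}$ and $\{b\}$. This is a model with $\Pr[a\wedge b]=\frac1{2\nu}<\frac1{2\nu-2}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:subdiv}]
An independent set of the old graph extends by $k$ vertices: add the even $v_i$ if it contains $x$, and the odd $v_i$ otherwise. Conversely, an independent set of the new graph contains at most $k$ of the $v_i$. If it contains both $x$ and $y$, it contains at most $k-1$ of them, and we also drop $x$. In either case we obtain an independent set of the old graph by losing at most $k$ vertices.

The same extension turns a model of the old graph into a model of the new one. In any model of the new graph, two adjacent vertices whose probabilities sum to $1$ are complementary events. So $v_{2k}$ occurs exactly when $x$ does. Since $v_{2k}$ is adjacent to $y$, the vertices $x$ and $y$ never occur together, and the restriction is a model of the old graph.
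\end{proof}

\end{document}
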